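# Assumption-free consistency and minimax rates for the ensemble quantile classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble quantile classifier is known to be consistent for the minimal population loss when the number of inputs is fixed, the quantile functions are continuous and the weights are bounded. It is shown here that a penalty computed from confidence bands for the quantiles gives a finite-sample oracle inequality under none of these conditions. In particular, the penalized classifier is strongly consistent for every distribution. The minimax rate of convergence is then determined up to constants, jointly in the sample size, the dimension, the confidence level, the modulus of continuity of the quantiles and the symmetric set of permitted weights. For Lipschitz quantile functions and coordinatewise bounded weights, uniform consistency is possible exactly when $p=o(\sqrt n)$. When the model contains the true log-odds this threshold is unchanged, but the rate is squared, up to a logarithmic factor.

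## 1 Introduction

An output $y\in\{1,2\}$ is to be predicted from an input $\boldsymbol x=(x_1,\dots,x_p)$, given $n$ independent training pairs. Component-wise classifiers add up a discrepancy between each $x_j$ and its marginal distribution within each class. Hall et al. (2009) measured this discrepancy from the median, and Hennig and Viroli (2016) from a quantile whose level is learned. The ensemble quantile classifier (EQC) of Lai and McLeod (2020) also learns a weight for each variable. Related classifiers were studied by Pritchard and Liu (2020) and Farcomeni et al. (2022).

Theorems 1 and 2 of Lai and McLeod (2020) state that both the population loss and the training loss at the fitted parameters converge in probability to the minimal population loss. They require fixed $p$, continuous quantile functions and bounded weights, and they give no rate. High-dimensional word counts, the application in that paper, are therefore not covered. Berrettini et al. (2025) proved strong consistency for a likelihood-based choice of levels and weights. Their result also has $p$ fixed and the weights bounded, and they left growing $p$ and finite-sample guarantees as open problems.

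High-dimensional theory is available for logistic regression on given features (Abramovich and Grinshtein, 2019; Alquier et al., 2019). It does not settle the present problem, because the features of EQC depend on the unknown distribution. The error in estimating these features turns out to determine the minimax rate.

A penalized version of EQC is defined in Section 2. In Section 3, Theorems 1 and 2 remove the continuity and boundedness assumptions, and Theorems 3 and 4 give upper and lower bounds on the rate for growing $p$. Section 4 contains examples, one of which shows that the unpenalized estimator can be inconsistent for discrete inputs. The proofs are in the Appendix.

## 2 Ensemble quantile classifier

### 2.1 Quantile-difference transformation and loss functions

Let $\pi_1,\pi_2>0$ be the class probabilities and let $F_{kj}$ be the distribution function of $x_j$ in class $k$. Put $q_{kj}(u)=\inf\{x:F_{kj}(x)\ge u\}$ for $0<u<1$, and $\Delta_j=q_{2j}-q_{1j}$. Hats denote empirical versions. All quantile functions are set to $-\infty$ for $u\le0$ and $+\infty$ for $u\ge1$, and $0\cdot\infty=0$.

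With $\rho_\theta(u)=u(\theta-\mathbf 1\{u<0\})$, define
$$R_{\theta,a,b}(x)=\rho_\theta(x-a)-\rho_\theta(x-b)=\int_a^b(\theta-\mathbf 1\{x<v\})\,dv. \tag{1}$$
The integral shows that
$$|R_{\theta,a,b}|\le|b-a|,\qquad |R_{\theta,a,b}-R_{\theta',a',b'}|\le|a-a'|+|b-b'|+|\theta-\theta'||b-a|. \tag{2}$$
The quantile-difference transformation is $Q_j=R_{\theta_j,q_{1j}(\theta_j),q_{2j}(\theta_j)}(x_j)$. For $\eta=(\boldsymbol\theta,\beta_0,\boldsymbol\beta)$, the discriminant function with the linear metalearner is
$$f_\eta(\boldsymbol x)=\beta_0+\sum_{j=1}^p\beta_jQ_j .$$
The same function computed from empirical quantiles is denoted by $\hat f_\eta$.

Put $S=2y-3$ and $\ell(z)=\log(1+e^{-z})$. Write $P$ for expectation over a new observation and $P_n$ for the sample average. The population, training and test binomial losses are
$$\Psi(\eta)=P\ell(Sf_\eta),\qquad\Psi_n(\eta)=P_n\ell(S\hat f_\eta),\qquad L_n(\eta)=P\ell(S\hat f_\eta).$$
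For a nonempty parameter set $\mathcal H\subseteq(0,1)^p\times\mathbb R^{p+1}$, let $\Psi^*=\inf_{\mathcal H}\Psi$ and
$$\mathcal E(\eta)=\max\{\Psi(\eta)-\Psi^*,\ |\Psi_n(\eta)-\Psi^*|,\ |L_n(\eta)-\Psi^*|\}.$$
The first two entries are the quantities in the two theorems of Lai and McLeod (2020). The third concerns the classifier that is actually applied to new data.

### 2.2 Band-penalized EQC

Fix $0<\delta\le1/4$. Let $n_*$ be the smaller of the class sample sizes $n_1,n_2$, and put
$$\epsilon_j=\sqrt{\frac{\log\{16p/(j\delta)\}}{n_*}},\qquad j=1,\dots,p.$$
The uncertainty in the $j$-th derived input is measured by
$$d_j(\theta,\epsilon)=\sum_{k=1}^2\{q_{kj}(\theta+\epsilon)-q_{kj}(\theta-\epsilon)\},\qquad w_j(\theta,\epsilon)=d_j(\theta,\epsilon)+\epsilon|\Delta_j(\theta)|.$$
With $\sigma$ ranging over the permutations of $\{1,\dots,p\}$, define
$$\hat W(\eta)=\epsilon_p|\beta_0|+\max_\sigma\sum_j|\beta_j|\,\hat w_j(\theta_j,\epsilon_{\sigma(j)}),$$
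$$W(\eta)=\epsilon_p|\beta_0|+\max_\sigma\sum_j|\beta_j|\,w_j(\theta_j,2\epsilon_{\sigma(j)}).$$
The *band-penalized estimator* $\hat\eta$ is any measurable choice that minimizes
$$\Psi_n(\eta)+18\hat W(\eta) \tag{3}$$
over $\mathcal H$ to within $\epsilon_p$. If $n_*=0$, the estimator is arbitrary and $\epsilon_j=\infty$. For fixed $\boldsymbol\theta$, criterion (3) is convex in the coefficients. It discourages large weights at levels where a quantile is poorly determined.

Penalizing by a data-based error bound is the principle of structural risk minimization; see Bartlett et al. (2002). The decreasing sequence $\epsilon_j$ is borrowed from the analysis of Slope by Bellec et al. (2018).

## 3 Consistency and rates of convergence

### 3.1 Arbitrary distributions

**Theorem 1.** *For every distribution, all $n$ and $p$, and every $\mathcal H$, with probability at least $1-\delta/2$,*
$$\mathcal E(\hat\eta)\le\inf_{\eta\in\mathcal H}\{\Psi(\eta)-\Psi^*+81W(\eta)\}+49\epsilon_p .$$

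The bound involves the quantile functions only near the levels of a good parameter. Since a monotone function is continuous at all but countably many levels, no continuity assumption is needed for consistency.

**Theorem 2.** *Fix $p$ and any distribution, and take $\delta=n^{-2}$. Let $J\subseteq(0,1)$ be an interval that is open on the left, let $\Theta$ be $J^p$ or its diagonal, and let $\mathcal H=\Theta\times\mathcal A$.*

*(i) For any nonempty $\mathcal A\subseteq\mathbb R^{p+1}$, bounded or not, $\mathcal E(\hat\eta)\to0$ almost surely.*

*(ii) If the inputs are integer-valued, $\mathcal A=\mathbb R^{p+1}$ and $\Psi^*$ is attained, then $\mathcal E(\hat\eta)=O(\sqrt{\log n/n})$ almost surely.*

*(iii) Replace the linear metalearner by any jointly continuous function $\mathsf C(Q_1,\dots,Q_p\mid\beta_0,\boldsymbol\beta)$. Suppose that $\mathcal A$ is compact and $J$ is bounded away from $0$ and $1$. If $\hat\eta$ minimizes $\Psi_n(\eta)+\epsilon_1^{-1/2}\sum_j\hat d_j(\theta_j,\epsilon_1)$ to within $\epsilon_1$, then $\mathcal E(\hat\eta)\to0$ almost surely.*

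Part (iii) covers the differentiable metalearners allowed by Lai and McLeod (2020). The metalearner is linear in all other results.

### 3.2 The minimax rate

Uniform rates require quantitative forms of continuity and boundedness. Fix $0<\tau\le1/4$. Let $\omega$ be continuous, nondecreasing and concave on $[0,\infty)$, with $\omega(0)=0<\omega(1)$.

**Assumption 1.** For all $k$ and $j$, $\pi_k\ge\tau$, and for $u,v\in[\tau/2,1-\tau/2]$,
$$|q_{kj}(u)-q_{kj}(v)|\le\omega(|u-v|),\qquad|\Delta_j(u)|\le\omega(1).$$

The class of such distributions is denoted by $\mathcal P(\omega)$. Tails and dependence are unrestricted. Every distribution with continuous quantile functions belongs to such a class.

**Assumption 2.** $\mathcal H=\Theta\times\mathcal I\times\mathcal B$, where:

- $\Theta\subseteq[\tau,1-\tau]^p$ contains the constant vectors $\frac12\mathbf 1$ and $\frac34\mathbf 1$;
- $\mathcal I$ is a closed interval containing $0$, possibly $\mathbb R$;
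- $\mathcal B$ is bounded, contains $\mathbf 0$, is invariant under permutations and sign changes of the coordinates, and satisfies $M:=\omega(1)\sup_{\mathcal B}\|\boldsymbol\beta\|_1\ge\tau$.

Both a common level and variable-wise levels are allowed, and $\mathcal B$ need not be convex. Let $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$ be the ordered absolute weights, and define
$$r=\sup_{\boldsymbol\beta\in\mathcal B}\sum_{j=1}^p|\beta|_{(j)}\,\omega(v_j),\qquad v_j=\sqrt{\frac{\log\{p/(j\delta)\}}n}. \tag{4}$$

**Theorem 3.** *There are $c,C>0$, depending only on $\tau$, such that the following hold under Assumption 2 whenever $n\ge C\log(p/\delta)$.*

*(i) For each distribution in $\mathcal P(\omega)$, with probability at least $1-\delta$,*
$$\mathcal E(\hat\eta)\le C\min(1,r).$$
*On the same event, every unpenalized minimizer $\bar\eta$ of $\Psi_n$ over $\mathcal H$ satisfies $\mathcal E(\bar\eta)\le Cr$.*

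*(ii) For every estimator $\check\eta$ with values in $\mathcal H$ and every real statistic $T_n$,*
$$\sup_{\mathcal P(\omega)}\mathbb P\{\Psi(\check\eta)-\Psi^*\ge c\min(1,r)\}>\delta,\qquad \sup_{\mathcal P(\omega)}\mathbb P\{|T_n-\Psi^*|\ge c\min(1,r)\}>\delta .$$

Thus $\min(1,r)$ is the optimal rate in both theorems of Lai and McLeod (2020). Neither estimator in (i) uses $\omega$.

### 3.3 Correctly specified models

Take $\mathcal H=\Theta\times[-B,B]^{p+1}$, with $\Theta$ as in Assumption 2. Let $\mathcal P_0(\omega)$ consist of the distributions in $\mathcal P(\omega)$ whose log-odds equal $f_{\eta^*}$ for some $\eta^*\in\mathcal H$. The asymmetric Laplace model of Lai and McLeod (2020, Appendix A) is of this type. Put $r_0=p\,\omega(n^{-1/2})$.

**Theorem 4.** *There are $c,C>0$, depending only on $\tau,\delta,B$ and $\omega(1)$, such that the following hold for $p\ge C$.*

*(i) Let $n\ge C\log p$. For each distribution in $\mathcal P_0(\omega)$, with probability at least $1-\delta$, every minimizer $\bar\eta$ of $\Psi_n$ over $\mathcal H$ satisfies*
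$$\Psi(\bar\eta)-\Psi^*\le C\Big\{r_0^2+\frac{p^2\log(np)}n\Big\}.$$

*(ii) For every $n$ and every estimator $\check\eta$ with values anywhere in $(0,1)^p\times\mathbb R^{p+1}$,*
$$\sup_{\mathcal P_0(\omega)}\mathbb P\{\Psi(\check\eta)-\Psi^*\ge c\min(1,r_0^2)\}>1/4 .$$

For $\omega(u)=u^a$ with $0<a<1$ and $r_0\le1$, both bounds have order $p^2/n^a$. For $a=1$ they differ by a factor $\log n$.

Together, Theorems 3(i) and 4(ii) show that, with coordinatewise bounded weights and $p\to\infty$, uniform consistency is possible if and only if $p\,\omega(n^{-1/2})\to0$. The condition remains necessary when the model is correct and the fitted weights are unconstrained.

## 4 Examples

### 4.1 Common constraints on the weights

Concavity of $\omega$ gives
$$\omega(tu)\le t\,\omega(u)\qquad(t\ge1). \tag{5}$$
Since $\sum_{j\le s}\log(s/j)\le s$ and $\log(1/\delta)>1$, it follows that $\sum_{j\le s}\omega(v_j)^2\le2s\,\omega(v_s)^2$. Together with the Cauchy–Schwarz inequality, this evaluates (4) in the following cases. The last column refers to fixed $B$ and $\omega(u)=u$, within the range of Theorem 3.

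| Weights | Order of $r$ | Uniform consistency if and only if |
|---|---|---|
| $\lVert\boldsymbol\beta\rVert_\infty\le B$ | $Bp\,\omega(v_p)$ | $p=o(\sqrt n)$ |
| Ridge, $\lVert\boldsymbol\beta\rVert_2\le B$ | $B\sqrt p\,\omega(v_p)$ | $p=o(n)$ |
| LASSO, $\lVert\boldsymbol\beta\rVert_1\le B$ | $B\,\omega(v_1)$ | $\log p=o(n)$ |
| $s$-sparse, $\lVert\boldsymbol\beta\rVert_\infty\le B$ | $Bs\,\omega(v_s)$ | $s^2\log(ep/s)=o(n)$ |

### 4.2 A discrete input

Let $p=1$, $\pi_1=\pi_2$ and $x=SV$, where $V$ is Bernoulli$(1/2)$ and independent of $S$. Take $\mathcal H=(1/4,3/4]\times[-8,8]^2$. The population quantile pair is always $(-1,0)$ or $(0,1)$. The derived input is therefore binary, and $\Psi^*$ is at least the conditional entropy of $y$ given that input, which exceeds $0.47$.

With probability tending to $1/2$, $\hat F_{21}(0)<\hat F_{11}(-1)$. On this event, levels between these two numbers give the empirical pair $(-1,1)$ and the derived input $x+2\theta-1$. The minimal training loss then tends to $\frac12\log2+\frac12\ell(8)<0.35$, and the minimizer $\bar\eta$ tends to $(1/2,0,8)$.

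Near that parameter, $Sf_\eta$ is close to $-4$ with probability $1/4$. Hence $\Psi(\bar\eta)\ge1-o_P(1)$ on this event, whereas $\Psi^*\le\log2$. Both consistency statements therefore fail for the unpenalized estimator. Theorem 2(i) applies to the same example.

## 5 Discussion and conclusion

Continuity of the quantile functions is unnecessary for consistency once the uncertainty of the derived inputs is penalized. It does govern how fast convergence can be uniformly, and (4) gives the exact order.

The lower bounds concern $\Psi$ and the estimation of $\Psi^*$; optimality for the test loss $L_n$ is not claimed. The logarithmic gap in Theorem 4 for Lipschitz quantile functions remains open. The constant in (3) has not been optimized. With a common level on a finite grid and convex coefficient constraints, (3) requires one convex program per grid point, but no efficient algorithm is claimed for variable-wise levels.

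## Appendix

### A Proof of the consistency results

*Proof of Theorem 1.* Assume $n_*\ge1$, work on the event of Lemma 5 below, and put $\Lambda(\eta)=9\hat W(\eta)+16\epsilon_p$. Since $\ell$ is 1-Lipschitz, both $|L_n-\Psi|$ and $|\Psi_n-\Psi|$ are at most $\Lambda$. Hence
$$\mathcal E(\eta)\le\Psi(\eta)-\Psi^*+\Lambda(\eta). \tag{6}$$
For any $\eta\in\mathcal H$ with $W(\eta)<\infty$, the definition of $\hat\eta$ gives
$$\Psi(\hat\eta)+\Lambda(\hat\eta)\le\Psi_n(\hat\eta)+2\Lambda(\hat\eta)\le\Psi_n(\eta)+2\Lambda(\eta)+\epsilon_p\le\Psi(\eta)+3\Lambda(\eta)+\epsilon_p .$$
Now apply (6) and $\hat W\le3W$. ∎

*Proof of Theorem 2.* By the Borel–Cantelli lemma, the event of Lemma 5 holds for all large $n$, almost surely. Also $\epsilon_1=O(\sqrt{\log n/n})$ almost surely.

For $\eta\in\mathcal H$, let $\eta_s$ be obtained by subtracting $s>0$ from every level. Then $\eta_s\in\mathcal H$ for small $s$. Left continuity of quantile functions and (2) give $\Psi(\eta_s)\to\Psi(\eta)$ as $s\downarrow0$, for any continuous metalearner.

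Call $\eta$ *regular* if each $q_{kj}$ has a finite derivative at $\theta_j$. By Lebesgue's theorem on monotone functions, $\eta_s$ is regular for almost every small $s$. So $\Psi^*$ is also the infimum over regular parameters. At a regular parameter, $d_j(\theta_j,2\epsilon_1)=O(\epsilon_1)$.

(i) For each regular $\eta$, $W(\eta)\to0$. Theorem 1 gives $\limsup\mathcal E(\hat\eta)\le\Psi(\eta)-\Psi^*$, and the right side can be made arbitrarily small.

(ii) Let $\eta$ attain $\Psi^*$. An integer-valued left-continuous function is constant immediately to the left of each point. For small $s$, therefore, $\eta_s$ is regular and $f_{\eta_s}-f_\eta$ is constant by (1). Adjusting the intercept gives a regular minimizer, at which $W=O(\epsilon_1)$. Apply Theorem 1.

(iii) By (7) below, all empirical and population quantiles at levels in $J$ eventually lie in a fixed compact interval. Regard the loss as a function of the levels, knots and coefficients, which range over a compact set. By (2) it is uniformly continuous in these parameters, uniformly in $(\boldsymbol x,y)$. Finite nets and the strong law give $\sup_{\mathcal H}|\Psi_n-L_n|\to0$ almost surely. Uniform continuity and (7) also give a modulus $\varpi$, with $\varpi(0+)=0$, such that
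$$|L_n(\eta)-\Psi(\eta)|\le\varpi\Big(\sum_j\hat d_j(\theta_j,\epsilon_1)\Big).$$

At a regular parameter the penalty is $O(\epsilon_1^{1/2})$, because $\hat d_j(\theta_j,\epsilon_1)\le d_j(\theta_j,2\epsilon_1)$. The criterion at $\hat\eta$ thus has upper limit at most $\Psi^*$. Its penalty is then bounded, so $\sum_j\hat d_j(\hat\theta_j,\epsilon_1)\to0$. The three losses at $\hat\eta$ consequently differ by $o(1)$. Since $\limsup\Psi_n(\hat\eta)\le\Psi^*\le\Psi(\hat\eta)$, all three converge to $\Psi^*$. ∎

Let $D_j=\max_k\|\hat F_{kj}-F_{kj}\|_\infty$. The definition of a quantile gives
$$\hat q_{kj}(u-D_j)\le q_{kj}(u)\le\hat q_{kj}(u+D_j), \tag{7}$$
and the same inequalities with $q$ and $\hat q$ exchanged.

**Lemma 5.** *With probability at least $1-\delta/2$, either $n_*=0$, or $\max_jD_j\le\epsilon_1$ and, for all $\eta$,*
$$\|\hat f_\eta-f_\eta\|_\infty\le\hat W(\eta)\le3W(\eta),\qquad|\Psi_n(\eta)-L_n(\eta)|\le8\hat W(\eta)+16\epsilon_p .$$

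*Proof.* An order-statistic bound is used, of the kind found in Bellec et al. (2018). Suppose that nonnegative variables $Y_1,\dots,Y_p$, with arbitrary dependence, satisfy $\mathbb P(Y_j>t)\le4e^{-2t^2}$. Integration gives $\mathbb Ee^{Y_j^2}\le4$. With $\Gamma=(4p)^{-1}\sum_je^{Y_j^2}$, the decreasing rearrangement satisfies
$$Y_{(j)}^2\le\log(4p\Gamma/j)\quad\text{for all }j,\qquad\mathbb E\Gamma\le1. \tag{8}$$

For a sample of size $m$, $\mathbb P(\sqrt m\|\hat F-F\|_\infty>t)\le2e^{-2t^2}$ (Massart, 1990). So (8) applies to $Y_j=\sqrt{n_*}D_j$, conditionally on the labels. By Markov's inequality, outside an event of probability $\delta/4$ there is a permutation $\sigma_0$ with $D_j\le\epsilon_{\sigma_0(j)}$ for all $j$. Then (2) and (7) give
$$\|\hat f_\eta-f_\eta\|_\infty\le\sum_j|\beta_j|\hat d_j(\theta_j,D_j)\le\hat W(\eta).$$

By (7), $\hat d_j(\theta,\epsilon)\le d_j(\theta,\epsilon+D_j)$ and $|\hat\Delta_j(\theta)|\le|\Delta_j(\theta)|+d_j(\theta,D_j)$. For $\epsilon<1/2$ it follows that
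$$\hat w_j(\theta,\epsilon)\le\tfrac32w_j(\theta,\epsilon+D_j)\le\tfrac32\{w_j(\theta,2\epsilon)+w_j(\theta,2\epsilon_{\sigma_0(j)})\}.$$
For $\epsilon\ge1/2$ the right side is infinite. Summation gives $\hat W\le3W$.

The last assertion follows from Lemma 6 applied to $\hat f_\eta$, since $n_*\le n/2$ and $11/\sqrt2<8$. ∎

**Lemma 6.** *Put $t_j=\sqrt{\log\{16p/(j\delta)\}}$. For $f=\beta_0+\sum_j\beta_jR_{\theta_j,a_j,b_j}(x_j)$, let*
$$N(f)=t_p|\beta_0|+\max_\sigma\sum_j|\beta_j||b_j-a_j|\,t_{\sigma(j)}.$$
*With probability at least $1-\delta/4$, simultaneously for all coefficients, levels and knots,*
$$|(P_n-P)\ell(Sf)|\le11\,\{N(f)+2t_p\}/\sqrt n .$$

*Proof.* For $u\in\mathbb R$ put $g_{u,f}=(u-Sf)_+$. Let $Z$ be the supremum of $\sqrt n|(P_n-P)g_{u,f}|$ over $t_p|u|+N(f)\le1$. Let $\xi_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor 2, so
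$$\mathbb EZ\le4\,\mathbb E\sup\Big|n^{-1/2}\sum_i\xi_i\{u-S_if(\boldsymbol x_i)\}\Big| .$$
Define $Z'=|n^{-1/2}\sum_i\xi_i|$, $Z''=|n^{-1/2}\sum_i\xi_iS_i|$ and
$$Z_j=\sup_{\theta\in[0,1],\,v\in\mathbb R}\Big|n^{-1/2}\sum_i\xi_iS_i(\theta-\mathbf 1\{x_{ij}<v\})\Big| .$$
By (1), the supremum in the bound for $\mathbb EZ$ is at most
$$Z^*=\max\{Z'/t_p,\ Z''/t_p,\ \max_jZ_{(j)}/t_j\}.$$

In $Z_j$ it suffices to take $\theta\in\{0,1\}$. Given the data, the sums are then initial or final partial sums of independent signs. The maximal form of Hoeffding's inequality gives $\mathbb P(Z_j>t)\le4e^{-t^2/2}$. Apply (8) to $Z_j/2$. Since $t_j^2>4$, this gives $Z_{(j)}^2/t_j^2\le4+\Gamma$. Hence $\mathbb E(Z^*)^2\le\frac14+\frac14+5$ and $\mathbb EZ\le10$.

The functions in the supremum defining $Z$ take values in $[0,1/t_p]$. The bounded differences inequality (McDiarmid, 1989) therefore gives $\mathbb P(Z>11)\le e^{-2t_p^2}\le\delta/4$. When $Z\le11$, positive homogeneity yields
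$$\sqrt n\,|(P_n-P)g_{u,f}|\le11\{t_p|u|+N(f)\}\qquad\text{for all }u,f.$$
Finally, if $u$ has the standard logistic distribution, then $\mathbb E(u-z)_+=\ell(z)$ and $\mathbb E|u|=2\log2<2$. Integrating over $u$ proves the lemma. ∎

### B Proof of the minimax rate

*Proof of Theorem 3(i).* Constants depend only on $\tau$. Chernoff's bound gives $\mathbb P(n_*<\tau n/2)\le2e^{-\tau n/8}\le\delta/2$. Work on the complementary event and on the event of Lemma 5. There $\epsilon_j\le\sqrt{6/\tau}\,v_j$, and the condition on $n$ ensures $\epsilon_1\le\tau/4$.

For $\epsilon\le\tau/4$ and $\theta\in[\tau,1-\tau]$, Assumption 1 and (5) give
$$w_j(\theta,2\epsilon)\le2\omega(4\epsilon)+2\epsilon\,\omega(1)\le10\,\omega(\epsilon).$$
Also $\epsilon_p\omega(1)\le\omega(\epsilon_p)$ and $M\ge\tau$. Therefore
$$W(\eta)\le\epsilon_p|\beta_0|+Cr\quad(\eta\in\mathcal H),\qquad(1+M)\epsilon_p\le Cr. \tag{9}$$

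Next, $|f_\eta-\beta_0|\le M$, and (7) gives $|\hat f_\eta-\beta_0|\le3M$. For fixed $(\boldsymbol\theta,\boldsymbol\beta)$, the score equation places the unconstrained population-optimal intercept within $M$ of $\log(\pi_2/\pi_1)$. It places the empirical one within $3M$ of $\log(n_2/n_1)$. By strict convexity, the optimum over $\mathcal I$ is the projection onto $\mathcal I$, which does not increase the absolute value. Thus
$$\mathcal H'=\{\eta\in\mathcal H:|\beta_0|\le3M+\log(2/\tau)\}$$
contains every $\bar\eta$ and satisfies $\inf_{\mathcal H'}\Psi=\Psi^*$.

By (9), $W$ and $\Lambda$ are at most $Cr$ on $\mathcal H'$. Hence $\Psi(\bar\eta)-\Psi^*\le2\sup_{\mathcal H'}\Lambda$, and (6) gives $\mathcal E(\bar\eta)\le Cr$. Theorem 1 gives $\mathcal E(\hat\eta)\le Cr$. Taking all coefficients equal to zero in Theorem 1 also gives $\mathcal E(\hat\eta)\le\log2+49\epsilon_p\le C$. ∎

*Proof of Theorem 3(ii).* The second-moment method for testing a distribution against a mixture is used (Ingster and Suslina, 2003). The mixture hides useful variables at several scales at once.

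For $0<\gamma\le1/100$, let $\nu_0$ put mass $1/2$ at $0$, mass $1/2-\gamma$ at $1$, and mass $\gamma$ uniformly on $(0,1)$. Let $\nu_1$ be the same law with the masses of the two atoms exchanged. Their properties are collected in Lemma 7 below.

*Step 1: scales.* Put $K=\lceil2/\delta\rceil$, so that $8\le K\le2.25/\delta$. For $l\ge0$ define
$$s_l=\lfloor pK^{1-2^l}\rfloor,\qquad I_l=\{j:s_{l+1}<j\le s_l\},\qquad\gamma_l=\sqrt{\frac{2^l\log K}{20n}} .$$
Let $l_*$ be the last index with $s_l\ge1$. The sets $I_0,\dots,I_{l_*}$ partition $\{1,\dots,p\}$, and $s_l\ge K^{2^l}s_{l+1}$. Since $K^{2^{l_*}}\le pK\le(p/\delta)^2$, the condition $n\ge1000\log(p/\delta)$ gives $\gamma_{l_*}\le1/100$.

For $j\in I_l$, $\log\{p/(j\delta)\}\le2^{l+1}\log K$, so $v_j\le7\gamma_l$. By (5),
$$H_1:=\sup_{\mathcal B}\sum_l\sum_{j\in I_l}|\beta_j|\,\omega(\gamma_l)\ge r/7 .$$
Put $h_j=\omega(\gamma_l)\min\{1/2,1/(50H_1)\}$ for $j\in I_l$. The $h_j$ are nonincreasing in $j$, and $H:=\sup_{\mathcal B}\sum_j|\beta_j|h_j$ satisfies
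$$\min(1,r)/50\le H\le1/50. \tag{10}$$

*Step 2: distributions.* Treat each of $I_0$ and $I_{l_*}$ as a single block. For $1\le l<l_*$, split $I_l$ into $m_l=K^{2^l}-1$ blocks, each of size at least $s_{l+1}$. Give each block $b$ a variable $V_b$. These variables are independent of one another and of the uniform sign $S$. Set $x_j=h_jSV_b$ for $j\in b$.

A block in $I_l$ is called inactive if $V_b\sim\nu_0$ and active if $V_b\sim\nu_1$, where $\gamma=\gamma_l$. Under the null distribution, indexed by $0$, all blocks are inactive. An alternative $A$ activates $I_0$ and one block of each $I_l$ with $1\le l<l_*$. By Lemma 7, all these distributions lie in $\mathcal P(\omega)$.

*Step 3: separation.* Let $G(\eta)=P(Sf_\eta)$. Lemma 7 gives, for all $\eta\in\mathcal H$ and all $A$,
$$G_0(\eta)+G_A(\eta)\le0.51H,\qquad0.2475H\le\sup_{\mathcal H}G_0\le0.25H. \tag{11}$$

To bound $\sup G_A$ from below, take a nonnegative nonincreasing $\boldsymbol\beta\in\mathcal B$ and permute it as follows.

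- For $0\le l<l_*$, move the weights indexed by $I_{l+1}$ into the active block of $I_l$. They fit because $|I_{l+1}|\le s_{l+1}$. By (5), their multipliers $h_j$ decrease by at most a factor $\sqrt2$.
- Fill the remaining places of $I_0$ with the largest weights originally in $I_0$. Since $|I_1|\le|I_0|/7$, at least $6/7$ of the sum of those original weights is retained.
- Place the other weights arbitrarily. Their contributions to $G_A$ are nonnegative.

At $\boldsymbol\theta=\frac12\mathbf 1$, Lemma 7 now gives $G_A\ge\sum_j\beta_jh_j/(2\sqrt2)$ for the permuted vector. Hence
$$\sup_{\mathcal H}G_A\ge0.3535H. \tag{12}$$

The intercept does not affect $G$, and $|f_\eta|\le2H$ when it is zero. Moreover $\log2-z/2\le\ell(z)\le\log2-z/2+z^2/8$, and $H^2/2\le0.01H$. So (11) and (12) yield
$$\log2-0.125H\le\Psi_0^*\le\log2-0.1137H,\qquad\Psi_A^*\le\log2-0.1667H,$$
as well as $\Psi_0(\eta)+\Psi_A(\eta)\ge2\log2-0.255H$. Therefore, for every $\eta\in\mathcal H$ and every $A$,
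$$\{\Psi_0(\eta)-\Psi_0^*\}+\{\Psi_A(\eta)-\Psi_A^*\}\ge H/40,\qquad\Psi_0^*-\Psi_A^*\ge H/40. \tag{13}$$

*Step 4: testing.* Let $\bar{\mathbb P}$ be the uniform mixture over $A$ of the laws of the sample. By Lemma 7, the likelihood ratio for activating one block of $I_l$ has null second moment at most $(1+5\gamma_l^2)^n\le K^{2^l/4}$. Under the null, the ratios for different blocks are independent with mean one. Hence
$$\mathbb E_0\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_0}\Big)^2\le K^{1/4}\prod_{l\ge1}\Big(1+\frac{K^{2^l/4}-1}{K^{2^l}-1}\Big)\le K^{1/4}\exp\Big(\sum_{l\ge1}8^{-3\cdot2^l/4}\Big)\le1.05K^{1/4}.$$
The last quantity is less than $1/(2\delta)$. By Cauchy–Schwarz, any event $E$ with $\mathbb P_0(E)\le\delta$ has $\bar{\mathbb P}(E)\le1/\sqrt2<1-\delta$. For such an event, $\mathbb P_A(E^c)>\delta$ for some $A$.

Apply this to $E=\{\Psi_0(\check\eta)-\Psi_0^*\ge H/80\}$ and to $E=\{|T_n-\Psi_0^*|\ge H/80\}$. By (13), on $E^c$ the corresponding error under any $A$ is at least $H/80$. By (10), both assertions hold with $c=1/4000$. ∎

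**Lemma 7.** *Let $S$ be a uniform sign, let $V\sim\nu_i$ be independent of $S$, and let $x_j=hSV$ with $0<h\le\omega(\gamma)/2$. Then $x_j$ satisfies Assumption 1, and $P(SQ_j)=hg_i(\theta_j)$, where*
$$0\le g_0\le g_1,\quad g_0\le\tfrac14,\quad g_0+g_1\le0.51,\quad g_0(\tfrac34)\ge0.2475,\quad g_1(\tfrac12)\ge\tfrac12 .$$
*Also $\chi^2(\nu_1\|\nu_0)\le5\gamma^2$.*

*Proof.* The quantile functions of $\nu_0$ and $\nu_1$ are
$$\phi_0(u)=\min\{1,(u-\tfrac12)_+/\gamma\},\qquad\phi_1(u)=1-\phi_0(1-u)\ge\phi_0(u).$$
Thus $q_{2j}(u)=h\phi_i(u)$ and $q_{1j}(u)=-h\phi_i(1-u)$. Their increments are at most $h\min(1,|u-v|/\gamma)$, which is at most $\omega(|u-v|)$ by (5). Also $|\Delta_j|\le2h\le\omega(1)$.

By (1), $Q_j$ equals $x_j$ truncated to $[q_{1j}(\theta_j),q_{2j}(\theta_j)]$, up to an additive constant. Hence
$$2g_i(\theta)=\mathbb E\min\{V,\phi_i(\theta)\}+\mathbb E\min\{V,\phi_i(1-\theta)\}.$$
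This gives $0\le g_0\le g_1$. Next, $\mathbb E\min(V,t)$ is at most $t/2$ under $\nu_0$ and at most $(1/2+\gamma)t$ under $\nu_1$. The two upper bounds follow from
$$\phi_0(\theta)+\phi_0(1-\theta)\le1,\qquad\sum_{i=0}^1\{\phi_i(\theta)+\phi_i(1-\theta)\}=2 .$$
Direct evaluation gives $g_0(3/4)=(1-\gamma)/4$, $g_1(1/2)=(1+\gamma)/2$ and $\chi^2(\nu_1\|\nu_0)=2\gamma^2+\gamma^2/(1/2-\gamma)$. ∎

### C Proof for correctly specified models

*Proof of Theorem 4(i).* Write $f^*=f_{\eta^*}$ and $Z_f=\ell(Sf)-\ell(Sf^*)$. Let $\mathcal F$ consist of the functions in Lemma 6 with coefficients in $[-B,B]$ and knots
$$a_j\in[q_{1j}(\tau/2),q_{1j}(1-\tau/2)],\qquad b_j\in[q_{2j}(\tau/2),q_{2j}(1-\tau/2)].$$
By Assumption 1 and (2), these functions are bounded by $Cp$. They have a $1/n$-net in the supremum norm of log-cardinality at most $Cp\log(np)$.

Use the event in the proof of Theorem 3(i), with $\delta/2$ in place of $\delta$. On it, (7), (9), Lemma 5 and Section 4.1 give
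$$\hat f_\eta\in\mathcal F,\qquad\|\hat f_\eta-f_\eta\|_\infty\le Cr_0\qquad(\eta\in\mathcal H). \tag{14}$$

The next step is the usual variance bound for likelihood ratios (see van Erven et al., 2015). Correct specification gives $Pe^{-Z_f}=1$. Since $e^{-z}-1+z\ge z^2/(2+|z|)$ and $|Z_f|\le Cp$, it follows that $PZ_f^2\le Cp\,PZ_f$. Bernstein's inequality and a union bound over the net show that, with probability at least $1-\delta/2$,
$$|(P_n-P)Z_f|\le\tfrac12PZ_f+\zeta\quad(f\in\mathcal F),\qquad\zeta=Cp^2\log(np)/n .$$
As $\bar\eta$ minimizes $\Psi_n$, this implies
$$PZ_{\hat f_{\bar\eta}}\le3PZ_{\hat f_{\eta^*}}+4\zeta. \tag{15}$$

By Pinsker's inequality, the class probabilities given by $g$ and $f^*$ differ by at most $\sqrt{PZ_g/2}$ in mean absolute value. Taylor's formula with $\ell''\le1/4$ then gives, for bounded $f$ and $g$,
$$PZ_f\le PZ_g+\sqrt{PZ_g/2}\,\|f-g\|_\infty+\tfrac18\|f-g\|_\infty^2\le2PZ_g+\tfrac14\|f-g\|_\infty^2 .$$
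Apply this with $(f,g)=(\hat f_{\eta^*},f^*)$ and with $(f,g)=(f_{\bar\eta},\hat f_{\bar\eta})$. Together with (14) and (15), it gives $PZ_{f_{\bar\eta}}\le C(r_0^2+\zeta)$. ∎

*Proof of Theorem 4(ii).* Two distributions, indexed by $\varsigma=\pm1$, are constructed. They have the same log-odds but require weights of opposite sign. Put $p_1=\lfloor p/2\rfloor$, $p_2=p-p_1$ and
$$\gamma=c_1/\sqrt n,\qquad\alpha=\min\{c_1,\ Bp_2\,\omega(\gamma)/2\},$$
where $c_1\le1/100$ is a small absolute constant. By (5), $\alpha\ge c\min(1,r_0)$.

*Construction.* Let $S$ be a uniform sign, let $V\sim\nu_1$ be independent of it, and put $T=\varsigma S(2V-1)$. Changing $\varsigma$ exchanges the two class distributions of $T$. The log-likelihood ratio of class 2 to class 1 for $T$ is $\varsigma\lambda(T)$, where
$$\lambda(t)=-t\,\mathbf 1\{|t|=1\}\log(1-2\gamma).$$

Let $\mu$ have unit masses at $\pm1$ and Lebesgue density $1/2$ on $(-1,1)$. Define
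$$m(a)=\int e^{au}\,d\mu(u),\qquad\psi(z)=\log m(1+z)-\log m(1-z).$$
On $[-1/2,1/2]$, $\psi$ is odd and smooth with positive derivative. For small $c_1$, therefore,
$$z_\varsigma(T)=\psi^{-1}\{\alpha T-\varsigma\lambda(T)\}\in[-1/2,1/2]$$
is well defined. Given $(S,T)$, let $U$ have $\mu$-density $e^{au}/m(a)$, where $a=S-z_\varsigma(T)$. Since $m$ is even, the log-odds given $(U,T)$ are
$$\varsigma\lambda(T)+2U+\psi(z_\varsigma(T))=2U+\alpha T .$$
Set $x_j=2U/(Bp_1)$ for $j\le p_1$ and $x_j=\alpha T/(Bp_2)$ for $j>p_1$.

*Membership in $\mathcal P_0(\omega)$.* For $a\ge1/2$,
$$m(a)=e^a+e^{-a}+(e^a-e^{-a})/(2a)\le2e^a .$$
Hence $\mathbb P(U=S\mid S,T)\ge1/2$, and in each class $U$ has Lebesgue density at least $e^{-3}/4$ on $(-1,1)$. Its class medians are thus $-1$ and $1$, and its quantile functions are $4e^3$-Lipschitz. For $p\ge C$, the first $p_1$ inputs satisfy Assumption 1. The others satisfy it because $2\alpha/(Bp_2)\le\omega(\gamma)$, as in Lemma 7.

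At $\boldsymbol\theta=\frac12\mathbf 1$, $Q_j=x_j$ for $j\le p_1$ and $Q_j=\varsigma x_j$ for $j>p_1$. Zero intercept, with weights $B$ and $\varsigma B$ on the two groups, reproduces the log-odds. Both distributions therefore belong to $\mathcal P_0(\omega)$.

*Separation.* For any $\eta$, formula (1) shows that the value of $f_\eta$ at $(U,T)=(1,1)$ minus its value at $(1,-1)$ is $\sum_{j>p_1}\beta_j\Delta_j(\theta_j)$. This changes sign with $\varsigma$, so it is nonpositive for at least one $\varsigma$. The corresponding difference of the true log-odds is $2\alpha$.

For that $\varsigma$, $f_\eta$ differs from the log-odds by at least $\alpha$ at one of the two points. Each point has probability bounded below by an absolute constant, and the log-odds there lie in $[1,3]$. At every input, the conditional expected loss is convex and is minimized at the log-odds. Its second derivative is bounded below on $[0,4]$. Hence $\Psi(\eta)-\Psi^*\ge c\alpha^2$ for at least one $\varsigma$.

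*Testing.* Since $|z_+(T)-z_-(T)|\le C\gamma$, the two laws of $(S,T,U)$ have density ratio $1+O(\gamma)$, with an absolute constant. Their $\chi^2$ divergence is thus $O(c_1^2/n)$. For small $c_1$, the laws of the two samples are within $1/4$ in total variation.

Let $E$ be the event that $\check\eta$ has excess loss at least $c\alpha^2$ for $\varsigma=1$. On $E^c$ it has excess loss at least $c\alpha^2$ for $\varsigma=-1$. The result follows from $\mathbb P_+(E)+\mathbb P_-(E^c)\ge3/4$. ∎
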